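# IDENTIFICATION FROM THE EXTREMES OF HETEROGENEOUS POWER LAW DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what can be learned from the upper order statistics of $p$ independent, nonidentically distributed observations. Under regularity and stability conditions on the individual densities, we approximate the joint law of the intermediate order statistics in total variation by a Gaussian experiment. The error bound does not depend on how many order statistics are used. This yields necessary and sufficient conditions, of Feldman–Hájek type, for two samples to be indistinguishable, contiguous or separated. In a heterogeneous scales model with regular densities, the intermediate order statistics identify, apart from the average distribution, the tail heterogeneity function $R$ of Einmahl and He and nothing else. We exhibit two models, one with normal and one with cubic-tailed individuals, whose $j$ largest observations have mutually contiguous laws for every $j=o(p)$. A similar pair shows that these observations allow no consistent estimation of quantiles far beyond the data. With two independent observations per individual the extremes separate such models, and with three they do so exponentially fast.

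*MSC2020 subject classifications.* Primary 62G32, 62B15; secondary 62G30, 60G30.

*Key words and phrases.* Contiguity, extreme quantiles, heterogeneous scales model, identification, order statistics, total variation.

## 1. Introduction

Let $X_1,\dots,X_p$ be independent random variables whose largest values follow a power law. When they share one distribution, the statistical content of the upper order statistics is well understood, through total variation approximations and limits of experiments; see Reiss (1989) and Drees (2001). The power law in the data is then the tail of every single observation, and this is what justifies extrapolation.

For a cross-section of firms, cities or earthquake sites, a common distribution is implausible. Einmahl, de Haan and Zhou (2016) allow proportional tails, and Einmahl and He (2023a) show that stronger heterogeneity can itself create a power law. Let $T_p$ be the average survival function and $\gamma>0$ its limiting extreme value index. Einmahl and He (2023b) introduce the function

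$$R(x,y)=\lim_{p\to\infty}\frac1t\sum_{i=1}^p\mathbb P\big(pT_p(X_i)\le tx\big)\,\mathbb P\big(pT_p(X_i)\le ty\big),\qquad t\to\infty,\ t/p\to0, \tag{1}$$

and prove that the Hill estimator has asymptotic variance $\gamma^2(1-R(1,1))$. He and Einmahl (2024) extend this theory to real $\gamma$.

These weak limit theorems leave open what else the extremes contain. Do they show whether the individuals are themselves heavy-tailed? Do they determine the law of the maximum of the next sample? Weak convergence cannot settle this, since a statistic may use fine spacings or accumulate small effects over an unbounded range of thresholds.

We answer these questions by working in total variation. Our main result is that, for regular densities, the law of the intermediate order statistics depends asymptotically only on the average distribution and on a kernel that is the finite-sample density of $R$. We also identify the distance between these quantities that decides whether two samples can be told apart.

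The consequences are concrete. Let $X_i=(p/i)^{1/2}Z_i$, where the $Z_i$ are i.i.d. with either the standard normal density $\varphi$ or the density $z^{-4}\varphi(1/z)$. The second has the cubic tail commonly attributed to individual stock returns. For $j\le p^{1/2-\varepsilon}$, the two laws of the $j$ largest observations are mutually contiguous, so no test based on them is consistent, although both hypotheses are simple. After an adjustment of the scales, the same holds for every $j=o(p)$.

The closest earlier work concerns permutation mixtures. Han and Niles-Weed (2024) and Liang and Han (2025) bound the $\chi^2$ divergence between an unordered heterogeneous sample and its i.i.d. counterpart. They use the spectrum of an overlap matrix, which corresponds to our kernel. Tripathi (2026) obtains exact asymptotics for permanents of doubly stochastic matrices with bounded trace norm. For power law data the trace grows with the range of thresholds. Two samples can then be close to each other while both are separated from the homogeneous benchmark, so a comparison with that benchmark does not suffice. We use instead an exact label-exchange identity (Lemma 6.1) and an interpolation that preserves the average distribution.

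Several other ingredients are familiar. Total variation bounds for the effect of changing one individual appear in Han and Niles-Weed (2024), and expansions of convolutions around an average in Roos (2010). Upgrading a weak approximation by means of shift smoothness is the approach of Röllin and Ross (2015) and Barbour, Luczak and Xia (2018). Passing between counts and normal vectors by randomization follows Carter (2002).

Section 2 gives the general theory and Section 3 applies it to the heterogeneous scales model. Extreme quantiles are treated in Section 4 and replicated samples in Section 5. All proofs are in Section 6.

## 2. Total variation theory for heterogeneous extremes

We work with a nonincreasing transformation $\xi_i\in(0,\infty]$ of $X_i$ that sends the $j$th largest observation to a point of order $j$. Two natural choices are $\xi_i=pT_p(X_i)$ and $\xi_i=p(X_i)_+^{-1/\gamma}$. For a *window* $E=(\ell,k]$ with $1\le\ell\le k/2$, put

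$$N=\sum_{i=1}^p\mathbb 1[\xi_i\in E]\,\delta_{\xi_i}.$$

Observing $N$ means observing all order statistics between two thresholds. We write $P$ for the law of $N$ and $d$ for the total variation distance, with values in $[0,1]$.

Suppose that $\xi_i$ has a density $f_i$ on $E$, and define

$$f=\sum_{i=1}^pf_i,\qquad \kappa(x,y)=\frac{\sum_{i=1}^pf_i(x)f_i(y)}{\sqrt{f(x)f(y)}}.$$

The symbol $\kappa$ also denotes the integral operator on $L^2(E)$ with this kernel. Fix constants $M\ge2$ and $\alpha\in(0,1]$.

**ASSUMPTION 2.1 (Regularity).** For all $i$ and all $x,y\in E$ with $x\le y\le2x$,

$$\frac1M\le f(x)\le M,\qquad xf_i(x)\le M,\qquad \sum_{i=1}^p|f_i(x)-f_i(y)|\le M\Big(\frac{1+y-x}{x}\Big)^\alpha .$$

The middle condition bounds the density of $\log\xi_i$. The last one allows the individual densities to jump.

**ASSUMPTION 2.2 (Stability).** We have $\int_E\kappa(x,y)y^\alpha\,dy\le Mx^\alpha$ for $x\in E$, and the operator norm of $\kappa$ is at most $1-1/M$.

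The operator bound says that $\operatorname{var}\int g\,dN\ge M^{-1}\int g^2f$ for all $g$. It is a uniform version of $R(1,1)<1$.

To describe the Gaussian experiment, let $a=1/16$. Divide $E$ into the smallest number of cells $B_m=(t_{m-1},t_m]$ for which the increments $t_m^a-t_{m-1}^a$ are equal and at most one. Put $w_m=t_m-t_{m-1}$ and $S=(N(B_m))_m$. Let $G$ be a normal vector with the mean and covariance matrix of $S$. These depend only on $f$ and $\kappa$.

Given $G$, construct a point process $N_G$ by placing $\max\{[G_m],0\}$ independent points in each $B_m$, with density proportional to $f$. Here $[\cdot]$ denotes the nearest integer. Finally, let $\eta$ be independent of everything else, with independent coordinates $\eta_m\sim\mathrm N(0,w_m^{3/4})$.

**THEOREM 2.1.** *Under Assumptions 2.1 and 2.2,*

$$d(N,N_G)+d(S+\eta,G)\le C\ell^{-\alpha/64},$$

*where $C$ depends only on $M$ and $\alpha$.*

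Thus the order statistics can be generated from $G$, and $G$ from the order statistics, by randomizations that do not involve the heterogeneity. The bound is free of $k$ and $p$. We have not tried to optimize its exponent.

Now consider a second array, possibly of a different size, on the same window. We mark its quantities with a prime and define

$$\rho_1=\big\|\sqrt f-\sqrt{f'}\big\|_{L^2(E)},\qquad \rho_2=\|\kappa-\kappa'\|_{L^2(E^2)},\qquad\rho=\rho_1+\rho_2 .$$

Our key result is an analogue, for order statistics, of the theorem of Feldman (1958) and Hájek (1958).

**THEOREM 2.2.** *If both arrays satisfy Assumptions 2.1 and 2.2, then $d(P,P')\le C(\rho+\ell^{-\alpha/64})$, where $C$ depends only on $M$ and $\alpha$. Along any sequence of such pairs with $M,\alpha$ fixed and $\ell\to\infty$:*

(i) *$d(P,P')\to0$ if and only if $\rho\to0$;*

(ii) *$P$ and $P'$ are mutually contiguous if and only if $\rho=O(1)$;*

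(iii) *$d(P,P')\to1$ if and only if $\rho\to\infty$.*

We may also take for $P'$ the law of a Poisson process with a fixed constant intensity $f'>0$, and set $\kappa'=0$. To see this, use $n$ i.i.d. variables with density $f'/n$ on $E$, where $n$ grows sufficiently fast.

When $k/\ell$ is bounded, Assumption 2.2 is automatic in the framework (1), and the criterion can be expressed through $R$.

**COROLLARY 2.1.** *Consider two arrays with the same continuous $T_p$, and let $\xi_i=pT_p(X_i)$. Suppose that both satisfy Assumption 2.1 on $(M,p/M]$, and that (1) holds along all intermediate sequences $t$, with limits $R$ and $R'$. Then $R=R'$ if and only if $d(P,P')\to0$ for all windows with $\ell\to\infty$, $k/p\to0$ and $k/\ell=O(1)$.*

## 3. Main example: The heterogeneous scales model

We consider the scales model of Einmahl and He (2023b) with location zero:

$$X_i=Q_\sigma\big(1-\pi(i)/p\big)Z_i,\qquad i=1,\dots,p. \tag{2}$$

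Here $Q_\sigma$ is the quantile function of a positive random variable $\sigma$, the $Z_i$ are independent copies of a variable $Z$, and $\pi$ is an unknown permutation. We allow $Q_\sigma(0)=0$. The order statistics do not depend on $\pi$ in law, so we take it to be the identity. Put $Y=Z_+^{1/\gamma}$.

**ASSUMPTION 3.1 (Densities).** For some $\beta\in(0,1]$:

(a) $\sigma^{-1/\gamma}$ has a bounded density $\lambda$, and $\lambda(s)=1+O(s^\beta)$ as $s\downarrow0$;

(b) $\mathbb P(Y>0)>0$, and on $(0,\infty)$ the law of $Y$ has a density $\phi(t)/t$, where $\phi$ is right-continuous and $\int_0^\infty(t^{-\beta}+t^{1+\beta})\,|d\phi(t)|<\infty$.

The *Pareto scales* $(p/i)^\gamma$ correspond to $\lambda=\mathbb 1_{(0,1)}$. Write

$$\Psi(s)=\int_0^\infty t^{s-1}\phi(t)\,dt,\qquad c=\Psi(1)=\mathbb EY,\qquad \bar f(u)=\int_0^\infty\phi(t)\lambda(tu)\,dt .$$

The limiting average survival function is $T(x)=\int_0^{x^{-1/\gamma}}\bar f$ for $x>0$, and $T(x)\sim cx^{-1/\gamma}$ as $x\to\infty$. As in Theorem 3.1 of Einmahl and He (2023b), the heterogeneity function is

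$$R(x,y)=\frac1c\int_0^\infty\mathbb P(Y>v/x)\,\mathbb P(Y>v/y)\,dv .$$

From now on $\xi_i=p(X_i)_+^{-1/\gamma}$, and $P_{\ell,k}$ is the law of $N$ on $(\ell,k]$. We also allow $\ell=0$, in which case the very largest observations are included. Models with different $\gamma$ have maxima of different orders, so we fix $\gamma$. To exclude separation through the average distributions alone, we use the condition

$$p\int_0^{k/p}\big(\bar f(u)-\bar f'(u)\big)^2du\to0. \tag{3}$$

If $c=c'$, then (3) holds whenever $k(k/p)^{2\beta}\to0$. If $T=T'$ on $(0,\infty)$, it holds for all $k$.

**THEOREM 3.1 (Identification).** *Let two models (2) satisfy Assumption 3.1 with the same $\gamma$ and $\beta$. Let $k\to\infty$ and $k/p\to0$.*

(i) *If $(c,R)\ne(c',R')$, then $d(P_{\ell,k},P'_{\ell,k})\to1$ whenever $\ell/k\to0$.*

(ii) *If $(c,R)=(c',R')$ and (3) holds, then, uniformly in $1\le\ell\le k/2$,*
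$$d(P_{\ell,k},P'_{\ell,k})\le C\ell^{-\beta/64}+o(1).$$

(iii) *In addition to the conditions of* (ii)*, suppose that in both models $\phi$ is positive and locally absolutely continuous, with $\int_0^\infty t\,(d\phi/dt)^2\phi^{-1}\,dt<\infty$. Then $P_{0,k}$ and $P'_{0,k}$ are mutually contiguous. So are the laws of the $\lfloor ck/2\rfloor$ largest observations.*

Given $c$, knowing $R$ is equivalent to knowing $\Psi(s)\Psi(1-s)$ for $0<s<1$; see (14) below. This leaves the reflection ambiguity familiar from phase retrieval. With $\vartheta=\Psi(1)/\Psi(0)$, call $Z^*$ a *twin* of $Z$ if its function $\phi$ is

$$\phi^*(t)=\frac\vartheta t\,\phi\Big(\frac{\vartheta^2}t\Big).$$

**THEOREM 3.2 (Twins).** *If $Z$ satisfies Assumption 3.1(b), then it has a twin. Every twin satisfies that assumption, with $(c^*,R^*)=(c,R)$. The scale distributions given by*

$$\lambda(s)=\frac1c\int_0^{\vartheta/s}\phi^*(t)\,dt,\qquad\lambda^*(s)=\frac1c\int_0^{\vartheta/s}\phi(t)\,dt \tag{4}$$

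*satisfy Assumption 3.1(a) and yield $T=T^*$ on $(0,\infty)$.*

Twinning exchanges the behavior at zero and at infinity. If the density of $Z$ has a finite positive limit at $0+$, then $\mathbb P(Z^*>z)$ is of order $z^{-1-1/\gamma}$, however light the tail of $Z$ is.

**EXAMPLE 1.** For $\gamma=1$, the twin of the uniform distribution on $(0,4)$ is the Pareto distribution with survival function $z^{-2}$, $z\ge1$. Any $\beta<1$ is admissible. Under (3), bounded individuals and individuals with infinite variance are therefore asymptotically indistinguishable as soon as $\ell\to\infty$.

**EXAMPLE 2.** For $\gamma=1$, the twin of the standard exponential distribution has density $z^{-3}e^{-1/z}$ and infinite variance. Any $\beta<1$ is admissible, and the density conditions of Theorem 3.1(iii) hold. The scales (4) give $T(x)=T^*(x)=1/(1+x)$.

**EXAMPLE 3.** For $\gamma=1/2$, the density $z^{-4}\varphi(1/z)$ defines a twin of the standard normal distribution. Any $\beta<1/2$ is admissible, and the density conditions of Theorem 3.1(iii) hold.

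Applying Theorem 3.1(iii) with $k\ge2j/c$ gives the following.

**COROLLARY 3.1.** *For the pair in Example 2 or 3 with the scales (4), the laws of the $j$ largest observations are mutually contiguous for every $j=o(p)$. With Pareto scales in both models, the same holds if $j(j/p)^{2\beta}\to0$ for an admissible $\beta$.*

In particular, if a test of the light-tailed model based on these observations has level tending to zero, then its power against the heavy-tailed twin tends to zero as well. We make no claim about procedures that use the bulk of the sample.

## 4. Extreme quantiles

Contiguity also limits extrapolation. As in Einmahl and He (2023b), define the extreme quantile $x_\tau$ by $T_p(x_\tau)=\tau$, where $\tau=\tau(p)>0$.

**THEOREM 4.1.** *Consider the two models of Example 2 with the scales (4), and estimators based on the $j=o(p)$ largest observations.*

(i) *If $p\tau\to0$, no estimator satisfies $\log(\widehat x_\tau/x_\tau)=O_{\mathbb P}(1)$ in both models.*

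(ii) *If $p\tau\to\nu\in(0,\infty)$, where $\nu$ lies outside a fixed countable set, no estimator satisfies $\widehat x_\tau/x_\tau\xrightarrow{\mathbb P}1$ in both models.*

(iii) *No estimator of the distribution function of the sample maximum is consistent in the supremum norm in both models.*

This does not conflict with Theorem 4.1 of Einmahl and He (2023b), whose condition (8) assumes that the power law of $T_p$ extends as far as $x_\tau$. Our result shows that an assumption of this kind cannot be avoided by choosing a better estimator.

## 5. Replicated samples

Einmahl and He (2023b) use a duplicate sample to estimate $R$. Replication in fact gives more. Suppose that each individual in (2) is observed $n$ times, with the same scale and independent copies of $Z$. Let $P^{[n]}$ be the law of the unordered collection of those vectors $(\xi_{i1},\dots,\xi_{in})$ that lie in $(\ell,k]^n$.

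**THEOREM 5.1.** *Let two models satisfy Assumption 3.1 with the same $\gamma$, $\beta$ and $c$, but with different laws of $Z_+$. Let $\ell\to\infty$ and $k/p\to0$.*

(i) *There is a constant $L$ such that, if $k\ge L\ell$, then $d(P^{[3]},P'^{[3]})\ge1-e^{-k/L}$ for large $p$.*

(ii) *If $k/\ell\to\infty$, then $d(P^{[2]},P'^{[2]})\to1$.*

(iii) *For the latent distributions of Example 2, if $k/\ell=O(1)$ and $k(k/p)^{2\beta}\to0$, then $P^{[2]}$ and $P'^{[2]}$ are mutually contiguous.*

With three samples the information is in the expected counts, much as a bispectrum restores a lost phase (Lii and Rosenblatt (1982)). With two samples, twins have the same expected counts to first order. They are separated by the variances of the counts, which we read off from many thresholds in the spirit of Drees (2003). Part (iii) shows that a growing range of thresholds is then needed in general.

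## 6. Proofs

### 6.1. Proofs from Section 2

In this subsection, constants depend only on $M$ and $\alpha$ unless indicated otherwise. Put $\epsilon=\ell^{-\alpha/64}$, $\mu(dx)=f(x)\,dx$, $\mu_m=\mu(B_m)$ and $v_i=f_i/f$. The bounds to be proved are trivial for bounded $\ell$. We may therefore assume that $t_m^a-t_{m-1}^a\in[1/2,1]$ and $t_m\le2t_{m-1}$. Then

$$\mu_m\asymp w_m\asymp t_m^{1-a},\qquad\sum_mt_m^{-s}\le C_s\,\ell^{a-s}\quad(s>a). \tag{5}$$

The operator $Kg=\sum_iv_i\int gv_i\,d\mu$ on $L^2(\mu)$ is unitarily equivalent to $\kappa$, through $g\mapsto g\sqrt f$.

The finite signed measures on the space of finite point configurations form a commutative Banach algebra. The product is convolution with respect to superposition, and $\|\cdot\|$ is the total variation norm. The unit $1$ is the point mass at the empty configuration. For $q\in L^1(\mu)$, define $D_q$ by

$$\int F\,dD_q=\int_E\{F(\delta_x)-F(0)\}\,q(x)\,\mu(dx).$$

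The configuration contributed by individual $i$ has law $L_i=1+D_{v_i}$, and $P=\prod_iL_i$. Write $P^{(l)}=\prod_{i\ne l}L_i$.

Collapse the complement of $E$ to a point $\partial$. Set $\delta_\partial=0$, and extend each $g\in L^2(\mu)$ by $g(\partial)=0$. With $s_i^2=\operatorname{var}g(\xi_i)$, define

$$\Gamma(g)=\Big(\sum_is_i^2\Big)^{1/2}+\int_E\Big(\sum_iv_i^2s_i^2\Big)^{1/2}d\mu .$$

The first lemma uses only that $v_i\ge0$, $\sum_iv_i=1$ and $\int v_i\,d\mu\le1$.

**LEMMA 6.1 (Label exchange).** *Let $Q$ be $P$ or some $P^{(l)}$. For $g,h\in L^2(\mu)$,*

$$\|D_{g-Kg}Q\|\le2\Gamma(g),\qquad\|D_{g-Kg}D_{h-Kh}Q\|\le5\Gamma(g)\Gamma(h).$$

**PROOF.** Put $g_i=g-\mathbb Eg(\xi_i)$ and $A_i=D_{g_iv_i}$. Then $\sum_iA_i=D_{g-Kg}$. Since $g_i(\xi_i)$ is centered, $\int F\,dA_i=\mathbb E[g_i(\xi_i)F(\delta_{\xi_i})]$, so $\|A_i\|\le s_i$.

Let $\mathcal I$ be the set of individuals in $Q$, and let $N_{\mathcal I}$ be their configuration. For $i\in\mathcal I$, commutativity gives

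$$A_iQ=L_i\cdot A_i\prod_{j\in\mathcal I\setminus\{i\}}L_j .$$

In words, the additional point and individual $i$ exchange roles. Put $\bar\mu=\mu+(\text{unit mass at }\partial)$ and $v_i(\partial)=\mathbb P(\xi_i=\partial)$. For $|F|\le1$, we obtain

$$\sum_{i\in\mathcal I}\int F\,d(A_iQ)=\int\mathbb E\Big[F(N_{\mathcal I}+\delta_y)\sum_{i\in\mathcal I}v_i(y)g_i(\xi_i)\Big]\bar\mu(dy).$$

The inner sum has second moment at most $\sum_iv_i(y)^2s_i^2$. Hence $\|\sum_{i\in\mathcal I}A_iQ\|\le\Gamma(g)$. A missing individual $l$ adds at most $s_l\le\Gamma(g)$. This proves the first bound.

Define $h_j$, $\widetilde A_j$ and $\tilde s_j$ in the same way from $h$. For distinct $i,j\in\mathcal I$, make both exchanges. There are now two additional points $y,z$, and the inner sum becomes

$$\sum_{i\ne j}v_i(y)v_j(z)g_i(\xi_i)h_j(\xi_j).$$

The term $(i,j)$ is correlated only with itself and with $(j,i)$. The second moment is thus at most $2\sum_iv_i(y)^2s_i^2\sum_jv_j(z)^2\tilde s_j^2$, and these terms contribute at most $\sqrt2\,\Gamma(g)\Gamma(h)$.

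The terms with $i=j$ contribute at most $\sum_is_i\tilde s_i\le\Gamma(g)\Gamma(h)$. By the first part, the terms with $i=l$, $j\in\mathcal I$ contribute at most $s_l\Gamma(h)$, and those with $j=l$, $i\in\mathcal I$ at most $\tilde s_l\Gamma(g)$. Adding the four bounds completes the proof. □

Let $\Pi$ be the operator that averages over each cell with respect to $\mu$. For $u\in[0,1]$, put $\Pi_u=(1-u)I+u\Pi$ and $v_i^u=\Pi_uv_i$. These functions define an array with the same intensity $\mu$. Its law is denoted by $P_u$, and its operator is $K_u=\Pi_uK\Pi_u$. Write $\|q\|_b^2=\int q(x)^2x^b\,\mu(dx)$.

**LEMMA 6.2.** *There is a $b\in(0,\alpha/160]$, depending only on $M$ and $\alpha$, with the following property. If $Q$ is $P_u$ or some $P_u^{(l)}$, then*

$$\|D_qQ\|\le C\|q\|_b,\qquad\|D_qD_{\tilde q}Q\|\le C\|q\|_b\|\tilde q\|_b .$$

**PROOF.** Since $t_m\le2t_{m-1}$, the assumptions give

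$$v_i^u(x)\le C/x,\qquad K_ux^\alpha\le Cx^\alpha,\qquad\|K_ug\|_0\le(1-1/M)\|g\|_0 .$$

The kernel of $K_u$ is symmetric and nonnegative, and $K_u1\le1$. Therefore

$$\|K_ug\|_\alpha^2\le\int K_u(g^2)\,x^\alpha\,d\mu=\int g^2\,K_ux^\alpha\,d\mu\le C\|g\|_\alpha^2 .$$

By the interpolation theorem of Stein and Weiss (1958), the norm of $K_u$ with respect to $\|\cdot\|_b$ is at most $(1-1/M)^{1-b/\alpha}C^{b/\alpha}$. Fix $b\le\alpha/160$ so small that this is at most $1-1/(2M)$. Then $g=(I-K_u)^{-1}q$ satisfies $\|g\|_b\le2M\|q\|_b$.

It remains to bound $\Gamma(g)$ for the array $(v_i^u)$. We have $s_i^2\le\int g^2v_i^u\,d\mu$, so $\sum_is_i^2\le\|g\|_b^2$. Hölder's inequality gives $K_ux^b\le Cx^b$. By the Cauchy–Schwarz inequality,

$$\Big\{\int\Big(\sum_i(v_i^u)^2s_i^2\Big)^{1/2}d\mu\Big\}^2\le C\int x^{-1-b}d\mu\;\sum_is_i^2\int x^bv_i^u\,d\mu\le C\int g^2K_ux^b\,d\mu\le C\|g\|_b^2 .$$

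Now apply Lemma 6.1. □

Under $P_1$ the cell counts have the law of $S$. Given the counts, the points are independent, with density proportional to $f$ in each cell. The next lemma therefore says that, for given $f$, the counts are approximately sufficient.

**LEMMA 6.3.** *We have $\|P-P_1\|\le C\epsilon$.*

**PROOF.** Put $\Delta_i=\Pi v_i-v_i$, so that $\sum_i\Delta_i=0$. Differentiating the product that defines $P_u$ gives

$$\frac{dP_u}{du}=\sum_iD_{\Delta_i}P_u^{(i)}=\sum_iD_{\Delta_i}\big(P_u^{(i)}-P_u\big)=-\sum_iD_{\Delta_i}D_{v_i^u}P_u^{(i)} . \tag{6}$$

For $x,y$ in one cell, Assumption 2.1 and (5) yield

$$\sum_i|v_i(x)-v_i(y)|\le2M\sum_i|f_i(x)-f_i(y)|\le Cx^{-a\alpha}.$$

Together with $v_i^u\le C/x$, this shows that

$$\sum_i|\Delta_i(x)|\le Cx^{-a\alpha},\qquad\sum_i\Delta_i(x)^2\le Cx^{-1-a\alpha},\qquad\sum_iv_i^u(x)^2\le C/x. \tag{7}$$

For $s\in\{\ell,2\ell,4\ell,\dots\}$, let $\Delta_{i,s}=\Delta_i\mathbb 1_{(s,2s]}$. Split $v_i^u=v_i^-+v_i^+$ into its parts on $\{x\le s^4\}$ and $\{x>s^4\}$. By Lemma 6.2 and (7),

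$$\sum_i\|D_{\Delta_{i,s}}D_{v_i^-}P_u^{(i)}\|\le C\Big(\sum_i\|\Delta_{i,s}\|_b^2\Big)^{1/2}\Big(\sum_i\|v_i^-\|_b^2\Big)^{1/2}\le Cs^{(b-a\alpha)/2}s^{2b}.$$

For the other part, $\|v_i^+\|_b^2\le Cs^{4(b-1)}\int v_i^u\,d\mu\le Cs^{4(b-1)}$ and $\sum_i\|D_{\Delta_{i,s}}\|\le Cs$. The first bound of Lemma 6.2 then gives

$$\sum_i\|D_{\Delta_{i,s}}D_{v_i^+}P_u^{(i)}\|\le Cs^{2b-1}.$$

As $b\le a\alpha/10$, both bounds are at most $Cs^{-\alpha/64}$. Sum over $s$ and integrate (6) over $u$. □

**PROOF OF THEOREM 2.1.** By (5),

$$\zeta:=\sum_mt_m^{b/2}w_m^{-1/8}\le C\ell^{\,a+b/2-(1-a)/8}\le C\epsilon .$$

We make three comparisons.

First, apply Lemma 6.2 with $q=\mathbb 1_{B_m}/\mu_m$. Adding one to $S_m$ changes the law of $S$ by at most $Ct_m^{b/2}w_m^{-1/2}$. Since $[S+\eta]=S+[\eta]$ and $\mathbb E|[\eta_m]|\le2w_m^{3/8}$, the triangle inequality gives $d(S,[S+\eta])\le C\zeta$.

Second, Assumption 2.2 gives $\operatorname{cov}G\ge M^{-1}\operatorname{diag}(\mu_m)$. Conditioning on $\eta$, we find

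$$d(G+\eta,G)\le C\sum_m\mu_m^{-1/2}\,\mathbb E|\eta_m|\le C\zeta .$$

Third, we use Lindeberg's replacement argument. Put $|z|_*^2=\sum_mz_m^2w_m^{-3/4}$. For measurable $|F|\le1$, differentiation of the normal density shows that the third derivative of $x\mapsto\mathbb EF(x+\eta)$ in direction $z$ is bounded by $\sqrt6\,|z|_*^3$.

Write $S=\sum_iU_i$, where $U_i$ is the vector of cell indicators of $\xi_i$. Write $G$ as a sum of independent normal vectors $V_i$ with the same first two moments as the $U_i$. Then

$$\mathbb E|U_i-\mathbb EU_i|_*^3\le8\,\mathbb E|U_i|_*^3,\qquad\mathbb E|V_i-\mathbb EV_i|_*^3\le3\big(\mathbb E|U_i|_*^2\big)^{3/2}\le3\,\mathbb E|U_i|_*^3 .$$

Replacing the $U_i$ one at a time gives

$$d(S+\eta,G+\eta)\le C\sum_i\mathbb E|U_i|_*^3=C\sum_m\mu_mw_m^{-9/8}\le C\zeta .$$

Hence $d(S+\eta,G)\le C\epsilon$ and $d(S,[G])\le C\epsilon$. Finally, $d(N,N_G)\le d(P,P_1)+d(S,[G])$, and Lemma 6.3 applies. □

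**PROOF OF THEOREM 2.2.** We first express the distance between $G$ and $G'$ in terms of $\rho$. The functions $e_m=\sqrt{f/\mu_m}\,\mathbb 1_{B_m}$ are orthonormal in $L^2(E)$. Let $J$ be the isometry $z\mapsto\sum_mz_me_m$, and put $A=J^*\kappa J$ and $\Lambda=\operatorname{diag}(\sqrt{\mu_m})$. Then $\Sigma:=\operatorname{cov}G=\Lambda(I-A)\Lambda$.

Using $K^2\le K$ and (7), we have in Hilbert–Schmidt norm

$$\|\kappa-JAJ^*\|_{\rm HS}=\|K-\Pi K\Pi\|_{\rm HS}\le2\|(I-\Pi)K\|_{\rm HS}\le2\Big(\sum_i\|\Delta_i\|_0^2\Big)^{1/2}\le C\epsilon . \tag{8}$$

Let $d_m^2=\int_{B_m}(\sqrt f-\sqrt{f'})^2$, so that $\sum_md_m^2=\rho_1^2$. Then

$$\big|\sqrt{\mu_m}-\sqrt{\mu'_m}\big|\le d_m,\qquad\|e_m-e'_m\|_{L^2}\le2d_m/\sqrt{\mu_m}.$$

It follows that $\|J-J'\|_{\rm HS}$, $\|\Lambda^{-1}\Lambda'-I\|_{\rm HS}$ and $|\Lambda^{-1}(\mathbb EG-\mathbb EG')|$ are all at most $C\rho_1$. Define

$$\tilde\rho=|\Lambda^{-1}(\mathbb EG-\mathbb EG')|+\|\Lambda^{-1}(\Sigma-\Sigma')\Lambda^{-1}\|_{\rm HS}.$$

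Then $\tilde\rho$ is within $C\rho_1$ of $\|A-A'\|_{\rm HS}$, which in turn is within $C\rho_1$ of $\|JAJ^*-J'A'J'^*\|_{\rm HS}$. By (8) for both arrays,

$$|\tilde\rho-\rho_2|\le C(\rho_1+\epsilon). \tag{9}$$

The eigenvalues of $\Lambda^{-1}\Sigma\Lambda^{-1}$ and $\Lambda^{-1}\Sigma'\Lambda^{-1}$ lie in $[1/C,C]$. By the explicit formulas for normal laws, both Kullback–Leibler divergences between $G$ and $G'$, and minus the logarithm of their Hellinger affinity, lie in $[\tilde\rho^2/C,\,C\tilde\rho^2]$. The constants do not depend on the dimension.

*Upper bounds.* The ratio $e_m/e'_m$ is bounded above and below on $B_m$. So the divergence between the densities $e_m^2$ and $e_m'^2$ is at most $C\|e_m-e'_m\|_{L^2}^2\le Cd_m^2/\mu_m$. The expected number of points placed in $B_m$ is at most $C\mu_m$. By the chain rule and (9), both divergences between $N_G$ and $N'_{G'}$ are at most $C(\rho+\epsilon)^2$.

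Pinsker's inequality and Theorem 2.1 give $d(P,P')\le C(\rho+\epsilon)$. Bounded divergences in both directions imply mutual contiguity, and this is preserved by approximations that vanish in total variation. The "if" parts of (i) and (ii) follow.

*Lower bounds.* The randomization $S\mapsto S+\eta$ is the same for both arrays. Theorem 2.1 thus gives

$$d(P,P')\ge d(G,G')-C\epsilon\ge1-e^{-\tilde\rho^2/C}-C\epsilon . \tag{10}$$

Next let $g=(f-f')/(f+f')$ and $\tau=\int g^2(f+f')\ge\rho_1^2$. The means of $W=\int g\,dN$ under $P$ and $P'$ differ by $\tau$, and its two variances add up to at most $\tau$. With $w$ the midpoint of the means,

$$\tau^2=\Big(\int(W-w)\,d(P-P')\Big)^2\le2d(P,P')\,(\tau+\tau^2/2).$$

Therefore

$$d(P,P')\ge\rho_1^2/(2+\rho_1^2). \tag{11}$$

If $d(P,P')\to0$, then $\rho_1\to0$ by (11), $\tilde\rho\to0$ by (10), and $\rho_2\to0$ by (9). This completes (i).

If $\rho\to\infty$, then $\max\{\rho_1,\tilde\rho\}\to\infty$ by (9), so $d(P,P')\to1$. The remaining implications follow by passing to subsequences, since contiguity and $d(P,P')\to1$ exclude each other. □

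**PROOF OF COROLLARY 2.1.** Here $f=f'=1$. For an intermediate sequence $t$, put $r_p(x,y)=t\kappa(tx,ty)$. On compact subsets of $(0,\infty)^2$ and for large $p$, Assumption 2.1 gives

$$r_p(x,y)\le\frac My,\qquad|r_p(x,y)-r_p(z,y)|\le\frac{M^2}y\Big(\frac{1/t+z-x}x\Big)^\alpha,\quad x\le z\le2x .$$

By the Arzelà–Ascoli argument, every subsequence has a further subsequence converging locally uniformly to a continuous function. By (1), the integrals of this limit over rectangles are the increments of $R$. Hence $r_p\to r=\partial^2R/\partial x\partial y$ locally uniformly. The function $r$ is symmetric and homogeneous of degree $-1$. It determines $R$, because $R(x,y)\le\min\{x,y\}$.

Since $\int\kappa(x,y)\,dy\le1$, we have $\int r(1,s)\,ds\le1$. Symmetry and homogeneity give $\int s^{-1}r(1,s)\,ds=\int r(1,s)\,ds$. As $s^{-1/2}<(1+s^{-1})/2$ for $s\ne1$, it follows that

$$\delta:=1-\int_0^\infty s^{-1/2}r(1,s)\,ds>0 .$$

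Suppose that $k/\ell$ is bounded. The convergence above holds along every sequence $t\in E$, so for large $p$,

$$\int_E\kappa(x,y)y^{-1/2}\,dy\le(1-\delta/2)x^{-1/2},\qquad x\in E .$$

Schur's test gives the operator bound of Assumption 2.2, with a larger $M$. The other bound holds because $y/x$ is bounded. Finally, $\rho=\|r-r'\|_{L^2((1,k/\ell]^2)}+o(1)$, and Theorem 2.2(i) applies. □

### 6.2. Proofs from Section 3

Constants may now depend on the models. Put $\theta_i=pQ_\sigma(1-i/p)^{-1/\gamma}$ and $\theta_0=0$. Then

$$\xi_i=\theta_i/Y_i,\qquad f_i(x)=\phi(\theta_i/x)/x,$$

with $f_p=0$ if $\theta_p=\infty$. The measure $\lambda(v/p)\,dv$ gives mass one to each $(\theta_{i-1},\theta_i]$. Hence $\theta_i\ge i/C$, $\theta_i\to i$ for fixed $i$, and an interval of length $h$ contains at most $1+Ch$ of the $\theta_i$. Moreover, for $F$ of bounded variation with $F(\infty)=0$,

$$\Big|\sum_iF(\theta_i)-\int_0^\infty F(v)\lambda(v/p)\,dv\Big|\le\text{the total variation of }F. \tag{12}$$

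Note that $|\lambda(s)-1|\le Cs^\beta$ for all $s>0$.

The function $\phi$ has limits at $0$ and $\infty$, and they vanish because $\phi(t)/t$ is integrable. Fubini's theorem then shows that $\Psi(-\beta)$ and $\Psi(1+\beta)$ are finite. So for $-\beta\le s\le1+\beta$, the function $t^s\phi(t)$ has bounded variation and vanishes at infinity.

The density of $R$ is

$$r(x,y)=\frac1{cxy}\int_0^\infty\phi(v/x)\phi(v/y)\,dv\le\frac C{\max\{x,y\}}. \tag{13}$$

It is homogeneous of degree $-1$, and

$$c\int_0^\infty t^{-s}r(1,t)\,dt=\Psi(s)\Psi(1-s),\qquad0<s<1. \tag{14}$$

**LEMMA 6.4.** *Let Assumption 3.1 hold. If $\ell$ and $p/k$ exceed a sufficiently large constant, then Assumptions 2.1 and 2.2 hold with $\alpha=\beta$ and a fixed $M$. Moreover,*

$$f(x)=\bar f(x/p)+O(1/x),\qquad\bar f(u)=c+O(u^\beta),\qquad\|\kappa-r\|_{L^2(E^2)}\le C\{\ell^{-1}+(k/p)^\beta\}.$$

**PROOF.** For $|s|\le\beta$, (12) gives

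$$\sum_if_i(x)\theta_i^s=x^s\Big\{\int_0^\infty t^s\phi(t)\lambda(tx/p)\,dt+O(1/x)\Big\}. \tag{15}$$

The case $s=0$ and the bound on $\lambda-1$ give the expansions of $f$ and $\bar f$. In particular, $f$ is bounded above and away from zero on $E$. Clearly $xf_i(x)\le\sup\phi$. For $x\le y$,

$$\sum_i|\phi(\theta_i/x)-\phi(\theta_i/y)|\le\int\#\{i:tx\le\theta_i\le ty\}\,|d\phi(t)|\le C(1+y-x).$$

Thus $\sum_i|f_i(x)-f_i(y)|\le C(1+y-x)/x$, which proves Assumption 2.1.

Next, $\int_0^\infty y^sf_i(y)\,dy=\theta_i^s\Psi(-s)$. With $s=\beta$, (15) yields the first part of Assumption 2.2. With $s=-\beta/2$, it yields

$$\int_E\kappa(x,y)y^{-\beta/2}dy\le x^{-\beta/2}\Big\{\frac{\Psi(\beta/2)\Psi(1-\beta/2)}c+O\big(\ell^{-1}+(k/p)^\beta\big)\Big\}.$$

Hölder's inequality is strict here, so $\Psi(\beta/2)\Psi(1-\beta/2)<\Psi(0)\Psi(1)\le c$. Schur's test gives the operator bound.

Finally, apply (12) to $\phi(v/x)\phi(v/y)$, whose total variation is bounded uniformly in $x,y$. For $x\le y$ we obtain

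$$\Big|\sum_if_i(x)f_i(y)-c\,r(x,y)\Big|\le\frac C{xy}+\frac C{xy}\int_0^\infty\phi(v/x)(v/p)^\beta dv\le\frac Cy\Big\{\frac1x+\Big(\frac xp\Big)^\beta\Big\}.$$

By (13) and the expansion of $f$, it follows that $|\kappa-r|(x,y)\le Cy^{-1}\{x^{-1}+(y/p)^\beta\}$. Square and integrate over $\ell<x\le y\le k$. □

The next lemma is a form of deletion tolerance; compare Peres and Sly (2014) for additively perturbed lattices. For a finite set $U$ of individuals, let $P^{-U}$ be the law of $N$ on $(0,k]$ after their removal.

**LEMMA 6.5.** *Under the conditions of Theorem 3.1(iii), $P^{-U}$ and $P_{0,k}$ are mutually contiguous for every fixed finite $U$.*

**PROOF.** Let $u=|U|$ and fix $n>\max U$. Match individual $i$ with the $i$th individual outside $U$. For $i\ge n$ this is $i+u$. Individuals with index above $p$ are regarded as absent.

For fixed $i$, the law of $\xi_i$ converges in total variation to that of $i/Y$. These limits are all equivalent, since $\phi>0$. So the joint laws of the first $n-1$ individuals in the two lists are mutually contiguous.

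Choose $\delta>0$ such that $\lambda\ge1/2$ on $(0,4\delta]$. Then $\theta_i-\theta_{i-1}\le2$ for $i\le2\delta p$. The Fisher information for scale is finite. For $n\le i\le\delta p$ and large $p$, the squared Hellinger distance between $\xi_i$ and $\xi_{i+u}$ is therefore at most $C\log^2(\theta_{i+u}/\theta_i)\le Cu^2/i^2$. For the remaining individuals,

$$\sum_{i>\delta p}\int_0^k|f_i-f_{i+u}|\le u\int_0^k\frac{dx}x\int_{t\ge\delta p/(Cx)}|d\phi(t)|\le Cu(k/p)^{1+\beta}\to0 .$$

Thus the processes formed by the two lists from position $n$ onward are within $Cu/\sqrt n+o(1)$ in total variation. If a sequence of events has vanishing probability under one of $P^{-U}$ and $P_{0,k}$, its probability under the other has limit superior at most $Cu/\sqrt n$. Let $n\to\infty$. □

**PROOF OF THEOREM 3.1.** (i) By shrinking the window we may assume that $\ell\to\infty$, still with $k/\ell\to\infty$. If $c\ne c'$, Lemma 6.4 gives $\rho_1\to\infty$. If $R\ne R'$, choose $L$ with $\int_{1/L}^L(r-r')^2(1,t)\,dt>0$. By homogeneity,

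$$\|r-r'\|_{L^2(E^2)}^2\ge\int_{L\ell}^{k/L}\frac{dx}x\int_{1/L}^L(r-r')^2(1,t)\,dt\to\infty,$$

so $\rho_2\to\infty$. In both cases Theorem 2.2(iii) applies.

(ii) For $\ell$ above a fixed constant, Lemma 6.4 and (3) give $\rho\le C\ell^{-1/2}+o(1)$. Apply Theorem 2.2, and enlarge $C$ to cover smaller $\ell$.

(iii) Fix $\ell\ge1$ and let $\mathcal U=\{i:\xi_i\le\ell\}$. Each $\mathbb P(\xi_i\le\ell)$ has a limit in $(0,1)$ and is at most $C(\ell/i)^{1+\beta}$. Hence $\mathcal U$ is tight, and $\mathbb P(\mathcal U=U)$ has a positive limit for every finite $U$.

Given $\mathcal U=U$, the parts of $N$ in $(0,\ell]$ and $(\ell,k]$ are independent. Call their laws $H_U$ and $Q_U$. The laws $H_U$ and $H'_U$ converge in total variation to equivalent limits, so they are mutually contiguous.

The law $Q_U$ is $P^{-U}$ conditioned on having no point in $(0,\ell]$, an event whose probability stays away from zero. By Lemma 6.5, the $Q_U$ are mutually contiguous. Since $P_{\ell,k}$ is a tight mixture of them, it is contiguous with respect to each $Q_U$.

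Now suppose that $P_{0,k}(A_p)\to0$. Then $(H_U\otimes Q_U)(A_p)\to0$ for every $U$, and consequently $(H'_U\otimes P_{\ell,k})(A_p)\to0$. For a configuration $\omega$ on $(\ell,k]$, let $h_U(\omega)$ be the $H'_U$-probability of the section of $A_p$ at $\omega$. Then $\int h_U\,dP_{\ell,k}\to0$. For any finite family $\mathcal F$ of finite sets,

$$P'_{0,k}(A_p)\le\mathbb P(\mathcal U'\notin\mathcal F)+\int\max_{U\in\mathcal F}h_U\,dP'_{\ell,k}\le\mathbb P(\mathcal U'\notin\mathcal F)+d(P_{\ell,k},P'_{\ell,k})+o(1).$$

Tightness and part (ii) give $\limsup P'_{0,k}(A_p)\le C\ell^{-\beta/64}$. As $\ell$ is arbitrary, $P'_{0,k}(A_p)\to0$. The reverse direction is symmetric.

Finally, $N((0,k])/k\to c$ in probability in both models. With probability tending to one, $N$ therefore determines the $\lfloor ck/2\rfloor$ largest observations. □

**PROOF OF THEOREM 3.2.** With $u=\vartheta^2/t$ we have $\phi^*(t)=u\phi(u)/\vartheta$. This substitution gives $\Psi^*(s)=\vartheta^{2s-1}\Psi(1-s)$. Hence $\Psi^*(0)=\Psi(0)\le1$, so a twin exists. Also $c^*=c$ and $\Psi^*(s)\Psi^*(1-s)=\Psi(s)\Psi(1-s)$. By (14) and uniqueness of Mellin transforms, $R^*=R$. For the right-continuous version of $\phi^*$,

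$$\int(t^{-\beta}+t^{1+\beta})\,|d\phi^*(t)|\le C\int(u^\beta+u^{-1-\beta})\{u\,|d\phi(u)|+\phi(u)\,du\}<\infty .$$

The function $\lambda$ in (4) has integral $\vartheta\Psi^*(0)/c=1$, and $0\le1-\lambda(s)\le c^{-1}\Psi^*(1+\beta)(s/\vartheta)^\beta$. The same reasoning applies to $\lambda^*$. Lastly,

$$\bar f(u)=\frac1c\iint\phi(s)\phi^*(t)\,\mathbb 1[stu<\vartheta]\,ds\,dt$$

is symmetric in $\phi$ and $\phi^*$, so $\bar f=\bar f^*$. □

### 6.3. Proofs from Sections 4 and 5

**PROOF OF THEOREM 4.1.** Since $\gamma=1$, dominated convergence gives

$$pT_p(pz)=\sum_{i\le p}\mathbb P(Z>\theta_iz)\to\Xi(z):=\sum_{i\ge1}\mathbb P(Z>iz),\qquad z>0 .$$

In the two models,

$$\Xi(z)=\frac1{e^z-1},\qquad\Xi^*(z)=\sum_{i\ge1}\Big\{1-\Big(1+\frac1{iz}\Big)e^{-1/(iz)}\Big\}.$$

Both functions are real analytic and decrease strictly from $\infty$ to $0$. They are not identical, because $\Xi^*(z)\sim\pi^2/(12z^2)$ as $z\to\infty$. Thus they agree on at most a countable set. If $p\tau\to\nu>0$ and $\nu$ is outside the image of that set, then $x^*_\tau/x_\tau$ has a limit different from one.

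If $p\tau\to0$, we use $pT_p(pz)\le\Xi(z/C)$ and, for large $p$, $pT^*_p(pz)\ge\mathbb P(Z^*>2z)$. These give

$$x_\tau/p\le C\log\big(1+1/(p\tau)\big),\qquad x_\tau^*/p\ge(p\tau)^{-1/2}/C,$$

so $x^*_\tau/x_\tau\to\infty$.

Finally, $\mathbb P(\max_iX_i>pz)$ is asymptotically at most $\Xi(z)$ in the first model and at least $\mathbb P(Z^*>z)$ in the second. The latter is larger for large $z$.

By Corollary 3.1, any $o_{\mathbb P}(1)$ or $O_{\mathbb P}(1)$ statement about a function of the $j$ largest observations passes from one model to the other. The three comparisons above therefore prove (ii), (i) and (iii), respectively. □

**PROOF OF THEOREM 5.1.** With independent copies $Y_1,\dots,Y_n$ of $Y$, define a measure on $(0,\infty)^n$ by

$$\Omega_n(B)=\int_0^\infty\mathbb P\big((v/Y_1,\dots,v/Y_n)\in B\big)\,dv .$$

For a compact rectangle $B$, the integrand has bounded variation and is integrable against $1+v^\beta$. By (12), for intermediate $t$,

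$$\frac1t\sum_i\mathbb P\big((\xi_{i1},\dots,\xi_{in})\in tB\big)\to\Omega_n(B). \tag{16}$$

We claim that $\Omega_n\ne\Omega'_n$ for $n\ge3$. For positive $s_1,\dots,s_n$ with sum one,

$$\Omega_n\Big\{x:\prod_jx_j^{s_j}\le1\Big\}=\prod_j\Psi(s_j).$$

If $\Omega_n=\Omega'_n$, then $\chi=\log(\Psi/\Psi')$ satisfies $\sum_j\chi(s_j)=0$ on this simplex. The derivative of $\chi$ then takes equal values at $s_1$ and $s_2$ whenever $s_1+s_2<1$, so $\chi$ is affine on $(0,1]$. Since $\chi(1/n)=\chi(1)=0$, we get $\Psi=\Psi'$ there. The laws of $Z_+$ would then coincide, which proves the claim.

(i) Choose a compact rectangle $B$ with $\Omega_3(B)\ne\Omega'_3(B)$. If $L$ is large, $tB\subset(\ell,k]^3$ for $t$ a suitable fixed multiple of $k$. The count in $tB$ is a sum of independent indicators. By (16), its two means are $O(k)$ and differ by order $k$. Bernstein's inequality gives the result, after enlarging $L$.

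(ii) If $\Omega_2\ne\Omega'_2$, argue as in (i). Otherwise, choose compact rectangles $B_1,B_2\subset(0,\infty)^2$ with $\Omega_4(B_1\times B_2)\ne\Omega'_4(B_1\times B_2)$. By polarization, some $g\in\{\mathbb 1_{B_1},\mathbb 1_{B_2},\mathbb 1_{B_1}+\mathbb 1_{B_2}\}$ has $\int g\otimes g\,d\Omega_4\ne\int g\otimes g\,d\Omega'_4$. By (16), the variance of

$$W_t=t^{-1/2}\sum_ig(\xi_{i1}/t,\xi_{i2}/t)$$

tends to $\omega^2=\int g^2\,d\Omega_2-\int g\otimes g\,d\Omega_4$. This limit differs between the models, say $\omega<\omega'$.

Fix $n$ and choose $\ell\ll t_1\ll\dots\ll t_n\ll k$. For $s\ll t$, the functions $g(\cdot/s)$ and $g(\cdot/t)$ eventually have disjoint supports, so $|\operatorname{cov}(W_s,W_t)|\le C\sqrt{s/t}\to0$. By Lindeberg's theorem, the centered vector $(W_{t_j})_{j\le n}$ tends to $\mathrm N(0,\omega^2I_n)$ in the first model and to $\mathrm N(0,\omega'^2I_n)$ in the second.

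Consider the ball of squared radius $n(\omega^2+\omega'^2)/2$ around the mean vector of the first model. Its limiting probability under that model tends to one as $n\to\infty$. Under the second model the normal approximation is uniform over balls, and a spherical normal law gives most mass to the ball centered at its mean. So the limit superior of the probability of our ball tends to zero as $n\to\infty$. This proves (ii).

(iii) In the exponential model, $(\xi_{i1}^{-1}+\xi_{i2}^{-1})^{-1}$ is $\theta_i$ divided by a gamma variable with shape 2. In the twin model, $\xi_{i1}+\xi_{i2}$ is $\theta_i^*$ times a gamma variable with shape 4. In each case this radial variable is independent of the ratio $\xi_{i1}/\xi_{i2}$, whose law does not depend on $i$. A pair in $(\ell,k]^2$ has its radial variable in $(\ell/2,2k]$.

The radial variables follow scales models that satisfy Assumption 3.1. Compare each, on $(\ell/2,2k]$, with the Poisson process whose constant intensity is its own $c$. Lemma 6.4 and (13) give

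$$\rho_1^2\le C\{\ell^{-1}+k(k/p)^{2\beta}\}\to0,\qquad\rho_2=O(1).$$

By Theorem 2.2, each radial process and its Poisson counterpart are mutually contiguous.

Now attach independent ratios, return to Cartesian coordinates and restrict to $(\ell,k]^2$. These operations preserve contiguity. The two Poisson processes become Poisson processes with intensities $\Omega_2$ and $\Omega_2^*$. They have the same law, because $\Omega_2((0,x]\times(0,y])=cR(x,y)$ is the same for twins. □
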